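\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sh}{\hat{\sigma}}

\title{Finite-Sample Lower Confidence Bounds\\ for Nonnegative Polyadic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trade and spatial data record flows among units, and flows that share a unit are dependent. The usual methods for such data have only asymptotic frequentist guarantees. I show that for nonnegative flows, a small correction makes the usual one-sided normal bound valid in finite samples. Suppose a Poisson number of units is drawn from an exchangeable, dissociated array. Take the observed total, subtract the flows that touch the most influential observation, and subtract $z\geq0$ uncentered dyadic-robust standard errors. The result exceeds the expected total with probability at most $1-\Phi(z)$. This holds for every polyadic order, with no upper bound, moment condition or non-degeneracy condition. For dyadic data, a Bayesian bootstrap on the roots of a matching polynomial is also valid after one pair of units is deleted. For independent sampling from an arbitrary finite economy, the normal bound holds with $1.96$ replaced by $2.03$. For a fixed number of units, a randomized check makes the credible lower bound of Sanders (2025) valid in finite samples. For bounded, non-degenerate dyadic data, the check is asymptotically slack.
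\end{abstract}

\section{Introduction}\label{sec:intro}

Quantitative work in trade and spatial economics rests on flows between units such as countries, sectors and firms. Three features make these data hard to analyze. Any two flows that share a unit may be dependent. The number of units is often small. Flows can also be sparse and heavy-tailed, so that a few units dominate even a large sample \citep{egger2026}.

\citet{sanders2025} proposes a Bayesian bootstrap for this setting, in which each flow is weighted by a product of exponential variables, one per unit. The procedure has a Bayesian interpretation at every sample size. Its frequentist guarantee requires many units, finite second moments and non-degeneracy. For independent data, the corresponding gap has recently been closed: \citet{vlassis2026} prove the conjecture of \citet{gaffke2005} that the bootstrap of \citet{rubin1981}, with one zero added to the sample, gives a finite-sample lower confidence bound for a nonnegative mean. This paper asks whether anything comparable is true when observations share units.

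My main result is that it is. Let $X_e\geq0$ be the flow among a set $e$ of units. The sets may be pairs, triples or larger. Define
\begin{equation}\label{eq:stats}
Q=\sum_e X_e,\qquad d_e=\sum_{f:\,f\cap e\neq\emptyset}X_f,\qquad \sh^2=\sum_e X_e d_e,\qquad D=\max_{e:\,X_e>0}d_e.
\end{equation}
The statistic $\sh^2$ is the uncentered form of the variance estimator of \citet{fafchamps2007}. If a Poisson number of units is drawn from an exchangeable, dissociated array, then
\begin{equation}\label{eq:headline}
\PP\left\{Q-D-z\sh>\E Q\right\}\leq1-\Phi(z)\qquad\text{for all }z\geq0.
\end{equation}
The right side is the standard normal tail, with no multiplicative constant and no remainder. The flows may have infinite variance, and $Q$ may be far from normal. For a fixed array with finite variance and a growing, unknown intensity, $D$ is negligible and no valid lower bound is asymptotically better.

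Inequality \eqref{eq:headline} follows from a sharper bound built on the matching polynomial of the data. For dyadic data this polynomial has real roots, which define pseudo-observations with sum $Q$ and sum of squares $\sh^2$. After one pair of units is deleted, an ordinary exponential-weight bootstrap of the pseudo-observations gives lower bounds that are valid at every level.

The method also covers two other sampling schemes. First, units may be sampled independently from a finite economy with arbitrary nonnegative flows, such as a general equilibrium outcome. Then \eqref{eq:headline} holds with a slightly larger right side. Second, the number of units may be fixed, as in \citet{sanders2025}. I give a randomized check that turns the credible lower bound of that paper into a finite-sample confidence bound, at an arbitrarily small cost in level. For bounded, non-degenerate dyadic data, the check leaves the bound unchanged to first order.

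All bounds in the paper are one-sided and require nonnegative data. Without further restrictions no useful upper bound exists, because a rare large flow can move the mean without appearing in the sample \citep{bahadur1956}.

The paper relates to three literatures. The first studies asymptotic inference for dyadic and multiway data \citep{aronow2015,davezies2021,menzel2021}, including recent work that allows for degeneracy \citep{hounyo2026,leminh2026}. The second studies finite-sample inference for nonnegative means \citep{gaffke2005,vlassis2026,ming2026a,ming2026b}. The closest method there is that of \citet{ming2026a}, which uses elementary symmetric polynomials. These are the coefficients of the matching polynomial when no two observations share a unit. That paper also allows for dependence, but it restricts the mean of each observation given all the others, which dyadic data generally do not satisfy.

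The third literature studies concentration. The inequality of \citet{janson1990} bounds the lower tail of sums like $Q$ in terms of $\E\sh^2$. The analogous upper tail bound is false \citep{janson2002}. Known substitutes delete influential terms \citep{janson2004} or control a random variance proxy \citep{bachmann2016}, and they yield exponential bounds. Inequality \eqref{eq:headline} is a self-normalized upper-tail counterpart of Janson's inequality that attains the normal tail itself. I know of no earlier inequality of this form for dependent polyadic data.

Section \ref{sec:setting} describes the setting and the procedures. Sections \ref{sec:finite} and \ref{sec:asymptotic} contain the finite-sample and asymptotic theory. Section \ref{sec:extensions} treats the other two sampling schemes, Section \ref{sec:comparison} compares alternative methods, and Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

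\section{Setting and Proposed Method}\label{sec:setting}

\subsection{Setting and Goal}

\subsubsection{Data Environment}

Fix an integer $r\geq1$. Observations are indexed by nonempty sets $e\subset\mathbb{N}$ of at most $r$ units. Directed flows among the same units are added together. I say the data have \emph{order $r$} if $X_e=0$ unless $|e|=r$, and that they are \emph{dyadic} if they have order two.

\begin{assumption}[Superpopulation]\label{a:array}
The array $\{X_e\}$ takes values in $[0,\infty)$. It is jointly exchangeable, so its law is invariant to relabeling the units. It is dissociated, so subarrays on disjoint sets of units are independent.
\end{assumption}

For nonnegative flows, this covers the model $X_{ij}=h(C_i,C_j)$ of \citet{sanders2025}, given $h$ and the law of the latent variables. It also allows for pair-specific shocks. Multiway data are covered by letting a unit's latent variable record whether it is, say, a buyer or a seller.

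Write $G_n$ for the subarray on units $1,\dots,n$. For a finite array $G$ and a set of units $S$, write $G-S$ for the array that remains after deleting those units and every flow that involves any of them.

\begin{assumption}[Poisson sampling]\label{a:poisson}
We observe $G=G_N$, where $N$ is Poisson with mean $\nu\in(0,\infty)$ and is independent of the array.
\end{assumption}

Poisson units are common in granular trade models \citep{eaton2012} and in models of sparse networks \citep{caron2017}. The researcher need not know $\nu$, and need not observe units that have no positive flow. Section \ref{sec:extensions} replaces Assumption \ref{a:poisson}.

\subsubsection{Estimand}

The estimand is the expected total $\mu=\E Q\in[0,\infty]$. For data of order $r$ with mean $\theta_0=\E X_{\{1,\dots,r\}}$, it equals $\theta_0\nu^r/r!$. A statistic $L$ is a \emph{valid lower bound at level $\alpha$} if $\PP\{L>\mu\}\leq\alpha$ for every array and every $\nu$ allowed by Assumptions \ref{a:array} and \ref{a:poisson}. I write $\phi$ for the standard normal density and $z_\alpha=\Phi^{-1}(1-\alpha)$, and set $D=0$ when $Q=0$.

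\begin{example*}[Gains from lower trade costs]
Let $F_{ij}$ be sales from $i$ to $j$, and let a policy lower the corresponding iceberg cost by a proportion $\Delta_{ij}\geq0$. In an efficient economy, the first-order aggregate gain is the sum of $X_{\{i,j\}}=F_{ij}\Delta_{ij}+F_{ji}\Delta_{ji}$ \citep{hulten1978}. A lower bound for $\mu$ is then a lower bound for the expected first-order gain. $\triangle$
\end{example*}

\subsection{A Closed-Form Bound}

The simplest procedure uses only the statistics in \eqref{eq:stats}.

\begin{algorithm}[H]
\caption{Closed-form lower bound}\label{alg:closed}
\begin{enumerate}
\item Input: nonnegative flows $\{X_e\}$ and a level $\alpha\in(0,1/2]$.
\item Compute $Q$, $\sh$ and $D$ from \eqref{eq:stats}.
\item Report $Q-D-z_\alpha\sh$.
\end{enumerate}
\end{algorithm}

Let $\delta_i=\sum_{e\ni i}X_e$ be the total flow of unit $i$. The correction $D$ is at most the sum of the $r$ largest $\delta_i$. For dyadic data, $d_{\{i,j\}}=\delta_i+\delta_j-X_{\{i,j\}}$, so the computation is linear in the number of flows.

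\subsection{A Bayesian Bootstrap for Dyadic Data}

A \emph{matching} is a collection of pairwise disjoint sets of units. The weighted matching polynomial of $G$ is
\[
M_G(t)=\sum_{\mathcal{M}}t^{|\mathcal{M}|}\prod_{e\in\mathcal{M}}X_e,
\]
where the sum runs over all matchings and the empty matching contributes one. For dyadic data with nonnegative weights, \citet{heilmann1972} prove that all its roots are real. Hence
\begin{equation}\label{eq:roots}
M_G(t)=\prod_j(1+t\rho_j),\qquad\rho_j>0.
\end{equation}
Comparing the coefficients of $t$ and $t^2$ gives $\sum_j\rho_j=Q$ and $\sum_j\rho_j^2=\sh^2$. Treating the $\rho_j$ as independent observations therefore reproduces both the point estimate and the dyadic-robust variance.

Algorithm \ref{alg:bb} bootstraps these pseudo-observations. The weights are not normalized, as is appropriate for a Poisson total \citep{lo1982}.

\begin{algorithm}[H]
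\caption{Bayesian bootstrap on pseudo-observations}\label{alg:bb}
\begin{enumerate}
\item Input: nonnegative dyadic flows and a level $\alpha\in(0,1)$.
\item For each pair $e$ with $X_e>0$:
\begin{enumerate}
\item Compute the pseudo-observations $\rho_j$ of $G-e$ from \eqref{eq:roots}.
\item Compute the $\alpha$ quantile of $\sum_j\rho_jV_j$, where $V_j\overset{\mathrm{iid}}{\sim}\mathrm{Exp}(1)$.
\end{enumerate}
\item Report the smallest of these quantiles, or zero if $Q=0$.
\end{enumerate}
\end{algorithm}

\begin{example*}[Gains from lower trade costs]
Take four countries with $X_e=1$ for each of the six pairs. Then $Q=6$, $\sh^2=30$ and $M_G(t)=1+6t+3t^2$. The six dependent flows correspond to two pseudo-observations, $3-\sqrt6$ and $3+\sqrt6$. $\triangle$
\end{example*}

\section{Theory: Finite-Sample Results}\label{sec:finite}

Both algorithms are conservative versions of one bound, which is defined for every $r$.

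\subsection{The General Bound}

Suppose $Q(G)>0$. Let $s_G$ be the smallest $s>0$ with $M_G(-s)=0$. Lemma \ref{lem:poly} in the Appendix shows that it exists. For a candidate value $m>0$ of the estimand, define
\[
a_G(m)=\int_0^\infty M_G(t)e^{-mt}\,dt,\qquad b_G(m)=\int_{-s_G}^0M_G(t)e^{-mt}\,dt,
\]
and
\[
p_G(m)=\frac{b_G(m)}{a_G(m)+b_G(m)}.
\]
When $m=\mu$, the integrand has mean one for each $t$. If we read it as a likelihood for $t$, then $p_G(m)$ is the posterior probability of $t<0$ under a flat prior on $(-s_G,\infty)$. The proofs do not use this reading.

As $m$ grows from $0$ to $\infty$, $a_G(m)$ falls from $\infty$ to $0$ while $b_G(m)$ is finite and increasing. So $p_G$ increases continuously and strictly from $0$ to $1$. Let $\ell_\alpha(G)$ solve $p_G(m)=\alpha$, and define
\[
L_\alpha(G)=\min_{e:\,X_e>0}\ell_\alpha(G-e).
\]
If $Q(G)=0$, set $s_G=b_G=\infty$, $p_G=1$ and $\ell_\alpha(G)=L_\alpha(G)=0$.

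\begin{thm}[Finite-sample validity]\label{thm:main}
Under Assumptions \ref{a:array} and \ref{a:poisson}, for every $\alpha\in(0,1)$,
\[
\PP\{L_\alpha(G)>\mu\}\leq\alpha.
\]
\end{thm}

The proof has three steps. First, Poisson sampling implies that
\[
\Gamma f(G)=\sum_eX_ef(G-e)-\mu f(G)
\]
has mean zero for every integrable $f$ that ignores labels. Second, the two integrals satisfy $\Gamma a=-1$ and $\Gamma b\geq1$. Third, deleting units lowers $a$ and raises $b$. This allows the two to be joined into $f=\min\{\alpha a,(1-\alpha)b\}$, which satisfies
\[
\Gamma f(G)\geq\I\{L_\alpha(G)>\mu\}-\alpha
\]
for every dataset. Taking expectations proves the theorem.

The argument is in the spirit of the method of \citet{stein1972} and \citet{chen1975}. There, one solves an equation for a reference distribution and bounds an error term. Here, the matching polynomial solves an inequality on the space of datasets, so no error term arises.

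The constant in Theorem \ref{thm:main} cannot be improved. If $r=1$ and every flow equals one, then $M_G(t)=(1+t)^N$. For $N\geq2$, $L_\alpha$ is then the $\alpha$ quantile of the $\mathrm{Gamma}(N,1)$ law. This is the exact Poisson limit of \citet{garwood1936}, whose error probability has supremum $\alpha$ over $\mu$.

\subsection{Validity of the Two Algorithms}

\begin{thm}[Normal critical values]\label{thm:normal}
For every finite nonnegative array and every $\alpha\in(0,1/2]$, we have $Q-D-z_\alpha\sh\leq L_\alpha$. Hence \eqref{eq:headline} holds under Assumptions \ref{a:array} and \ref{a:poisson}.
\end{thm}

The theorem also applies to standard errors from product weights. The unnormalized bootstrap total $\sum_eX_e\prod_{i\in e}V_i$ has conditional variance
\[
\sum_{e,f}\left(2^{|e\cap f|}-1\right)X_eX_f\geq\sh^2.
\]
So \eqref{eq:headline} remains true with the bootstrap standard deviation in place of $\sh$. That product weights give conservative variances is known from \citet{owen2012}. Theorem \ref{thm:normal} turns this into a statement about coverage.

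\begin{thm}[Bayesian bootstrap quantiles]\label{thm:bb}
For every finite nonnegative dyadic array and every $\alpha\in(0,1)$, the output of Algorithm \ref{alg:bb} is at most $L_\alpha$. Hence it is a valid lower bound at level $\alpha$ for dyadic data under Assumptions \ref{a:array} and \ref{a:poisson}.
\end{thm}

\subsection{Accuracy}

The bounds operate on the scale of the actual sampling error, however sparse the array is.

\begin{prop}[Finite-sample accuracy]\label{prop:length}
Suppose Assumptions \ref{a:array} and \ref{a:poisson} hold and $\E Q^2<\infty$. Let $\sigma^2=\Var(Q)$. Then $\E\sh^2=\sigma^2$, and for $z\geq0$,
\[
\E\left|\mu-(Q-D-z\sh)\right|\leq(1+r+z)\,\sigma.
\]
\end{prop}

\section{Theory: Asymptotic Results}\label{sec:asymptotic}

I next show that finite-sample validity has no first-order cost. Fix an array of order $r$. By the Aldous--Hoover representation of dissociated arrays \citep[Chapter 7]{kallenberg2005}, we may write $X_e$ as a fixed function of independent uniform variables indexed by the nonempty subsets of $e$. Let $C_i$ be the variable indexed by $\{i\}$, and define
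\[
g(C_1)=\E\left[X_{\{1,\dots,r\}}\mid C_1\right],\qquad\tau_\nu=\frac{\nu^{r-1/2}}{(r-1)!}\sqrt{\E g(C_1)^2}.
\]

\begin{thm}[Efficiency]\label{thm:efficiency}
Suppose Assumptions \ref{a:array} and \ref{a:poisson} hold for a fixed array of order $r$ with $0<\E X_{\{1,\dots,r\}}^2<\infty$. Fix $\alpha\in(0,1/2]$ and $h>0$. As $\nu\to\infty$,
\[
\PP\left\{Q-D-z_\alpha\sh>\mu-h\tau_\nu\right\}\to\Phi(h-z_\alpha).
\]
Moreover, every valid lower bound $L$ at level $\alpha$ satisfies
\[
\limsup_{\nu\to\infty}\PP\{L>\mu-h\tau_\nu\}\leq\Phi(h-z_\alpha).
\]
\end{thm}

The comparison is with bounds that do not know $\nu$. If $\nu$ is known, or if the target is the mean flow $\theta_0$, a centered variance can do better. Section \ref{sec:fixed} turns to the mean flow.

\section{Extensions}\label{sec:extensions}

\subsection{Sampling from a Finite Economy}

An infinite superpopulation may be unappealing, and equilibrium flows need not be dissociated. Both assumptions can be dropped when units are sampled at random, as in \citet{frank1978} and \citet{bhattacharya2022}.

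\begin{assumption}[Finite economy]\label{a:finite}
There are finitely many units, with fixed flows $x_e\geq0$. Unit $i$ is sampled with probability $\pi_i\in(0,1]$, independently across units. We set $X_e=x_e/\prod_{i\in e}\pi_i$ if all units of $e$ are sampled, and $X_e=0$ otherwise.
\end{assumption}

Now $Q$ is the Horvitz--Thompson estimator, and $\mu=\E Q=\sum_ex_e$ is the economy-wide total.

\begin{thm}[Finite economy]\label{thm:finite}
Under Assumption \ref{a:finite}, for every $z>0$,
\[
\PP\{Q-D-z\sh>\mu\}\leq\frac{\phi(z)}{\phi(z)+z\Phi(z)}.
\]
\end{thm}

The right side is below $0.05$ at $z=1.74$ and below $0.025$ at $z=2.03$. The corresponding normal critical values are $1.645$ and $1.96$. The statistic $\sh$ contains no finite population correction, so the bound is most useful when sampling rates are small.

\begin{example*}[Gains from lower trade costs]
Suppose the flows $F_{ij}$ are an equilibrium outcome for all firms in an economy, and we observe the links among a random sample of firms. Theorem \ref{thm:finite} bounds the economy-wide first-order gain from below. It does not restrict the size distribution of firms or the strength of general equilibrium spillovers. $\triangle$
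\end{example*}

\subsection{A Fixed Number of Units}\label{sec:fixed}

Suppose now that the data have order $r$, that we observe $G_n$ for a fixed $n\geq r$, and that the target is $\theta_0$. Let $D_r$ be the sum of the $r$ largest unit totals $\delta_i$. Monotonicity of the bounds in the data gives a first result.

\begin{cor}[A preliminary bound]\label{cor:fixed}
Under Assumption \ref{a:array}, for data of order $r$ and $\varepsilon\in(0,1)$, the statistic
\[
B_\varepsilon=\frac{r!}{n^r}\left(Q-D_r-z_{\varepsilon/2}\sh\right),
\]
computed from $G_n$, satisfies $\PP\{B_\varepsilon>\theta_0\}\leq\varepsilon$.
\end{cor}

This bound uses an uncentered variance. The credible bound of \citet{sanders2025} uses a centered one. For an array $H$, let $q_\alpha(H)$ be the $\alpha$ quantile of
\[
\frac{\sum_eX_e\prod_{i\in e}V_i}{\sum_e\prod_{i\in e}V_i},\qquad V_i\overset{\mathrm{iid}}{\sim}\mathrm{Exp}(1),
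\]
where the sums run over all sets of $r$ units of $H$. This quantile is not a finite-sample confidence bound. If the flows are independent Bernoulli variables with mean just below one, then $q_\alpha(G_n)=1>\theta_0$ with probability close to one.

The following check repairs it. Fix an integer $w\geq0$ with $n-rw\geq r$. For $\theta>0$, let $R_\theta(H)=\I\{q_\alpha(H)>\theta\}$. For an array $H$ with $m\in\{n,n-r,\dots,n-rw\}$ units, define recursively
\begin{equation}\label{eq:check}
u_\theta(H)=\alpha-R_\theta(H)+\binom{m}{r}^{-1}\sum_e\frac{X_e}{\theta}\,u_\theta(H-e),
\end{equation}
omitting the last term when $m=n-rw$. A negative value of $u_\theta(H)$ means that the credible bound rejects $\theta$ too often on subsamples obtained by deleting flows in proportion to their size. The accounting resembles the $\alpha$-investing of \citet{foster2008}.

\begin{algorithm}[H]
\caption{Checked credible bound}\label{alg:check}
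\begin{enumerate}
\item Input: $G_n$, levels $\alpha,\varepsilon\in(0,1)$, and the integer $w$.
\item Draw $J$ uniformly from $\{0,\dots,w\}$, independently of the data. Set $H=G_{n-rJ}$.
\item Report
\[
L^{\mathrm{c}}=\min\Big\{q_\alpha(H),\ \inf\{\theta>0:\theta\geq B_\varepsilon,\ u_\theta(H)<0\}\Big\},
\]
where the infimum of the empty set is $\infty$.
\end{enumerate}
\end{algorithm}

\begin{thm}[Checked credible bound]\label{thm:check}
Suppose Assumption \ref{a:array} holds and the data have order $r$.
\begin{enumerate}
\item For all $n$ and $w$ with $n-rw\geq r$, we have $\PP\{L^{\mathrm{c}}>\theta_0\}\leq\alpha+\varepsilon$. The probability is over the data and $J$.
\item Suppose also that the array is fixed, dyadic and bounded, with $\Var(g(C_1))>0$. Fix $\alpha$ and $\varepsilon$, and let $n\to\infty$ with $w/\sqrt n\to\infty$ and $w/n\to0$. Then $\PP\{L^{\mathrm{c}}=q_\alpha(H)\}\to1$ and
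\[
L^{\mathrm{c}}=q_\alpha(G_n)+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{thm}

Part 1 extends to a structural parameter $\beta$ defined by a scalar moment function $\psi$ with a known bound $|\psi|\leq c$. For each candidate $\beta$, apply Algorithm \ref{alg:check} to $c+\psi$ and to $c-\psi$, and retain $\beta$ if neither output exceeds $c$. The retained set has coverage at least $1-2(\alpha+\varepsilon)$. So does its image under any counterfactual mapping, including one that depends on the same data.

\section{Comparison with Alternative Methods}\label{sec:comparison}

\paragraph{Disjoint blocks.} One can split the units into blocks and apply the theorem of \citet{vlassis2026} to the within-block means, which are independent. This is valid, and with growing blocks it can be efficient to first order for non-degenerate arrays. It discards every flow between blocks, however. With $K$ blocks of equal size, only about a fraction $K^{1-r}$ of the flows remains, which is costly for sparse data. The bound of Algorithm \ref{alg:closed} uses all flows and has no tuning parameter.

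\paragraph{Concentration inequalities.} The inequalities of \citet{hoeffding1963}, \citet{peel2010} and \citet{ke2026} give finite-sample guarantees for complete or incomplete U-statistics. Confidence bounds based on such inequalities require a known range or tail bound, and they use exponential tails in place of normal ones.

\paragraph{Permutation tests.} \citet{guo2026} obtain finite-sample tests for regression coefficients under multiway clustering. Those tests rest on invariance of the errors under permutations. They do not apply to a total or a mean flow, since these are unchanged by relabeling.

\paragraph{Computation.} Algorithm \ref{alg:closed} costs about as much as a clustered standard error. Direct evaluation of $L_\alpha$ and of Algorithms \ref{alg:bb} and \ref{alg:check} uses recursions over subsets of units, and is practical only when there are few units.

\section{Conclusion}\label{sec:conclusion}

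For nonnegative polyadic data with Poisson sampling, the one-sided normal bound is valid in finite samples once the flows touching a single observation are removed. For dyadic data, the same is true of a Bayesian bootstrap on the roots of the matching polynomial. The method of proof also covers sampling from a finite economy and a fixed number of units. Two questions remain open here. I do not know whether the deletion step in Algorithm \ref{alg:bb} can be dropped. For a fixed number of units, I obtain the centered variance only with randomization, and a closed-form version would be useful.

\appendix
\section{Proofs}

\subsection{Two Lemmas}

The first lemma is a form of Mecke's identity for Poisson processes.

\begin{lem}[Deletion identity]\label{lem:mecke}
Suppose Assumptions \ref{a:array} and \ref{a:poisson} hold and $\mu<\infty$. If $f\geq0$ is measurable and invariant to relabeling, then
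\[
\E\sum_eX_ef(G-e)=\mu\,\E f(G).
\]
\end{lem}

\begin{proof}
Let $\theta^{(k)}=\E X_{\{1,\dots,k\}}$. For $e\subseteq\{1,\dots,n\}$ with $|e|=k$, the array $G_n-e$ is independent of $X_e$ and, up to labels, has the law of $G_{n-k}$. The sets of size $k$ therefore contribute
\[
\sum_{n\geq k}e^{-\nu}\frac{\nu^n}{n!}\binom nk\theta^{(k)}\,\E f(G_{n-k})=\frac{\theta^{(k)}\nu^k}{k!}\,\E f(G).
\]
Sum over $k$. The choice $f=1$ shows that $\sum_k\theta^{(k)}\nu^k/k!=\mu$.
\end{proof}

Marking one member of each matching gives
\begin{equation}\label{eq:derivative}
M_G'(t)=\sum_eX_eM_{G-e}(t).
\end{equation}
The polynomial $M_G$ is the independence polynomial of the graph that links observations sharing a unit. The facts in the next lemma belong to the theory of such polynomials \citep{shearer1985,scott2005}. I include a direct proof.

\begin{lem}[Matching polynomial]\label{lem:poly}
Let $G$ be a finite nonnegative array with $Q>0$.
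\begin{enumerate}
\item[(i)] The root $s_G$ exists and satisfies $s_G\leq1/\max_eX_e$.
\item[(ii)] If $H$ is obtained from $G$ by deleting units, then $s_H\geq s_G$. Moreover, $M_H\leq M_G$ on $[0,\infty)$ and $M_H\geq M_G$ on $[-s_G,0]$.
\item[(iii)] We have $\log M_G(t)\geq tQ-t^2\sh^2/2$ for $t\geq0$. The reverse inequality holds for $-s_G<t\leq0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal{E}=\{e:X_e>0\}$. For $\mathcal{F}\subseteq\mathcal{E}$, let $M_{\mathcal{F}}$ be the polynomial formed from the matchings contained in $\mathcal{F}$. Let $\mathcal{N}(e)$ be the members of $\mathcal{E}$ that meet $e$, including $e$ itself. For $e\in\mathcal{F}$,
\begin{equation}\label{eq:recursion}
M_{\mathcal{F}}(t)=M_{\mathcal{F}\setminus\{e\}}(t)+tX_eM_{\mathcal{F}\setminus\mathcal{N}(e)}(t).
\end{equation}

Let $s^*$ be the smallest $s>0$ at which $M_{\mathcal{F}}(-s)=0$ for some $\mathcal{F}$. Singletons show that $s^*\leq1/\max_eX_e$. On $[-s^*,0]$ every $M_{\mathcal{F}}$ is nonnegative, so by \eqref{eq:recursion} it is decreasing in $\mathcal{F}$. In particular $M_{\mathcal{E}}$ is the smallest of them, and it vanishes at $-s^*$. Hence $s_G=s^*$. On $[0,\infty)$, $M_{\mathcal{F}}$ is increasing in $\mathcal{F}$. This proves (i) and (ii).

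For $t>-s_G$ and $f\in\mathcal{F}$, these two monotonicity properties give
\[
\frac{M_{\mathcal{F}\setminus\{f\}}(t)}{M_{\mathcal{F}}(t)}=1-tX_f\frac{M_{\mathcal{F}\setminus\mathcal{N}(f)}(t)}{M_{\mathcal{F}}(t)}\geq1-tX_f.
\]
Remove the members of $\mathcal{N}(e)$ from $\mathcal{E}$ one at a time, and multiply the resulting ratios. They all lie in $(0,1]$ if $t\geq0$, and they are all at least one if $t\leq0$. In both cases we obtain $M_{G-e}(t)/M_G(t)\geq1-td_e$. By \eqref{eq:derivative},
\[
(\log M_G)'(t)\geq Q-t\sh^2\qquad\text{for all }t>-s_G.
\]
Integrating from zero in each direction proves (iii).
\end{proof}

Fix $m>0$ and suppress it from the notation. By Lemma \ref{lem:poly}(ii), deleting units weakly lowers $a_G$ and weakly raises $b_G$. By \eqref{eq:derivative},
\[
\frac{d}{dt}\left\{M_G(t)e^{-mt}\right\}=\Big\{\sum_eX_eM_{G-e}(t)-mM_G(t)\Big\}e^{-mt}.
\]
Integrating over $[0,\infty)$ gives
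\begin{equation}\label{eq:a}
\sum_eX_ea_{G-e}-ma_G=-1.
\end{equation}
If $Q>0$, the integral over $[-s_G,0]$ equals one. Since $s_{G-e}\geq s_G$ and $M_{G-e}$ is nonnegative on $[-s_{G-e},0]$, it follows that
\begin{equation}\label{eq:b}
\sum_{e:\,X_e>0}X_eb_{G-e}-mb_G\geq1.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The claim is immediate if $\mu\in\{0,\infty\}$. Otherwise set $m=\mu$ and define
\[
f(G)=\min\{\alpha a_G,(1-\alpha)b_G\}=a_Gk_G,\qquad k_G=\min\left\{\alpha,(1-\alpha)\frac{b_G}{a_G}\right\}.
\]

\paragraph{Integrability.} If $Q\leq\mu/2$, then $M_G(t)\leq e^{tQ}$ for $t\geq0$ gives $a_G\leq2/\mu$. If $Q>\mu/2$, let $x=\max_eX_e$, so that $x\geq2^{-N}Q\geq2^{-N-1}\mu$. There are two cases.

When $Q\leq\mu$, the bound $M_G(t)\leq(1+tx)e^{t(Q-x)}$ for $t\geq0$ gives $a_G\leq2/x$. When $Q>\mu$, Lemma \ref{lem:poly}(iii) gives $M_G(t)e^{-\mu t}\leq1$ on $[-s_G,0]$, so $b_G\leq s_G\leq1/x$.

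Thus $f(G)\leq2^{N+2}/\mu$, which is integrable. Lemma \ref{lem:mecke} now gives $\E\,\Gamma f(G)=0$.

\paragraph{A bound for every dataset.} Since $k_{G-e}\geq k_G$, equation \eqref{eq:a} gives
\[
\Gamma f(G)\geq k_G\Big(\sum_eX_ea_{G-e}-\mu a_G\Big)=-k_G\geq-\alpha.
\]

\paragraph{A bound when $L_\alpha>\mu$.} On this event $Q>0$, and $p_{G-e}(\mu)\leq\alpha$ whenever $X_e>0$. Equivalently, $f(G-e)=(1-\alpha)b_{G-e}$ for all such $e$. Since $f(G)\leq(1-\alpha)b_G$, inequality \eqref{eq:b} gives $\Gamma f(G)\geq1-\alpha$.

The two bounds imply $0=\E\,\Gamma f(G)\geq\PP\{L_\alpha>\mu\}-\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:normal}}

Suppose $Q>0$. By Lemma \ref{lem:poly}(iii),
\[
a_G(m)\geq\int_0^\infty e^{t(Q-m)-t^2\sh^2/2}\,dt,\qquad b_G(m)\leq\int_{-\infty}^0e^{t(Q-m)-t^2\sh^2/2}\,dt.
\]
Hence $p_G(m)\leq\Phi((m-Q)/\sh)$, and so $\ell_\alpha(G)\geq Q-z_\alpha\sh$. The last inequality also holds when $Q=0$.

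Apply it to $G-e$ for each $e$ with $X_e>0$. We have $Q(G-e)=Q-d_e\geq Q-D$ and $\sh(G-e)\leq\sh$. Since $z_\alpha\geq0$, it follows that $L_\alpha\geq Q-D-z_\alpha\sh$. \qed

\subsection{Proof of Theorem \ref{thm:bb}}

Take a dyadic array $H$ with $Q(H)>0$ and pseudo-observations $\rho_j$, and let $T=\sum_j\rho_jV_j$. It suffices to show that $p_H(m)\leq\PP\{T\leq m\}$ for all $m>0$, since the $\alpha$ quantile of $T$ is then at most $\ell_\alpha(H)$.

I use the inequality of \citet{ehrhard1983}. For standard Gaussian measure $\gamma$, convex sets $A$ and $B$, and $\lambda\in[0,1]$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\geq\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
\]
Each $V_j$ is distributed as half the sum of two squared independent standard normals. So $T$ is a convex function of a Gaussian vector, and $\eta(m)=\Phi^{-1}(\PP\{T\leq m\})$ is concave on $(0,\infty)$.

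Let $c=\eta'(m)>0$. The variable $Z=\eta(T)$ is standard normal, and concavity gives $T-m\geq(Z-\eta(m))/c$. For $t>-s_H$, equation \eqref{eq:roots} gives
\[
M_H(t)e^{-mt}=\frac{1}{\E e^{-t(T-m)}}.
\]
This is at least $\exp\{-t\eta(m)/c-t^2/(2c^2)\}$ for $t\geq0$, and at most that quantity for $-s_H<t\leq0$. Integrating as in the previous proof yields $p_H(m)\leq\Phi(\eta(m))$. \qed

\subsection{Proof of Proposition \ref{prop:length}}

We have $Q^2-\sh^2=\sum_eX_eQ(G-e)$, which has mean $\mu^2$ by Lemma \ref{lem:mecke}. Hence $\E\sh^2=\sigma^2$. Every unit satisfies $\delta_i^2\leq\sh^2$, so $D\leq r\sh$. The claim follows from $\E|Q-\mu|\leq\sigma$ and $\E\sh\leq\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:efficiency}}

\paragraph{The limit.} Let $\bar X_n$ be the mean flow in $G_n$. The Hoeffding decomposition gives
\begin{equation}\label{eq:hajek}
\bar X_n-\theta_0=\frac rn\sum_{i=1}^n\left(g(C_i)-\theta_0\right)+\zeta_n,\qquad\E\zeta_n^2=O(n^{-2}).
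\end{equation}
Also $Q=\binom Nr\bar X_N$ and $\binom Nr=(\nu^r/r!)\{1+r(N-\nu)/\nu+O_p(1/\nu)\}$. Therefore
\[
Q-\mu=\frac{\nu^{r-1}}{(r-1)!}\Big\{\sum_{i=1}^Ng(C_i)-\nu\theta_0+O_p(1)\Big\},
\]
and $(Q-\mu)/\tau_\nu$ is asymptotically standard normal.

Given $C_i$, two flows that share only unit $i$ are independent. So, given $N=n$, the variable $\delta_i/\binom{n-1}{r-1}-g(C_i)$ has second moment $O(1/n)$. Hence
\[
\sum_{i=1}^N\Big\{\delta_i\Big/\binom{N-1}{r-1}-g(C_i)\Big\}^2=O_p(1).
\]
Since $\E g(C_1)^2<\infty$, it follows that $\sum_i\delta_i^2/\tau_\nu^2\to1$ and $D/\tau_\nu\to0$ in probability.

Finally, $\sum_i\delta_i^2-\sh^2=\sum_{e,f}(|e\cap f|-1)_+X_eX_f$ has mean $O(\nu^{2r-2})$. So $\sh/\tau_\nu\to1$ in probability, and the first claim follows.

\paragraph{Optimality.} Let $g_K=\min\{g,K\}$ and $v_K^2=\E g_K(C_1)^2$. Choose $c$ such that
\[
c\,\E[g(C_1)g_K(C_1)]>h\sqrt{\E g(C_1)^2}.
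\]
The points $C_1,\dots,C_N$ form a Poisson process on $[0,1]$ with intensity $\nu$. Replace this intensity by $\nu(1-cg_K/\sqrt\nu)$, and keep the law of the flows given the points. For large $\nu$, the new model satisfies Assumptions \ref{a:array} and \ref{a:poisson}. Its estimand is
\[
\mu'=\mu-\frac{c\,\nu^{r-1/2}}{(r-1)!}\E[g(C_1)g_K(C_1)]+O(\nu^{r-1})<\mu-h\tau_\nu.
\]
So the event $\{L>\mu-h\tau_\nu\}$ has probability at most $\alpha$ under the new model.

The log likelihood ratio of the new model to the original one is
\[
\sum_{i=1}^N\log\left(1-\frac{cg_K(C_i)}{\sqrt\nu}\right)+c\sqrt\nu\,\E g_K(C_1).
\]
Under the original model, it converges in law to a normal variable with mean $-c^2v_K^2/2$ and variance $c^2v_K^2$. By the Neyman--Pearson lemma, the event has probability at most $\Phi(cv_K-z_\alpha)+o(1)$ under the original model. Let $c$ decrease to its lower limit and then let $K\to\infty$, so that $cv_K\to h$. \qed

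\subsection{Proof of Theorem \ref{thm:finite}}

Assume $\mu>0$, since otherwise there is nothing to prove. Set $m=\mu$ and $\alpha=\phi(z)/(\phi(z)+z\Phi(z))$. With the convention $1/0=\infty$, define
\[
f(G)=\min\left\{\alpha a_G,\frac{1-\alpha}{(Q(G)-\mu)_+}\right\}=a_Gk_G.
\]
As before, $k_G\leq\alpha$, and deleting units weakly raises $k_G$.

Let $G^e$ be the sample obtained by independently redrawing the inclusion indicators of the units in $e$. It has the law of $G$ and is independent of $X_e$. Therefore
\[
\Xi=\sum_eX_ef(G^e)-\mu f(G)
\]
has mean zero.

If $X_e>0$, every unit of $e$ is in the sample. So $G^e$ contains $G-e$ and is contained in $G$. Hence $f(G^e)\geq a_{G-e}k_G$, and \eqref{eq:a} gives $\Xi\geq-\alpha$.

Now suppose that $Q-D-z\sh>\mu$. For each $e$ with $X_e>0$, Lemma \ref{lem:poly}(iii) gives
\[
\alpha a_{G^e}\geq\alpha a_{G-e}\geq\alpha\int_0^\infty e^{tz\sh-t^2\sh^2/2}\,dt=\frac{\alpha\Phi(z)}{\sh\phi(z)}=\frac{1-\alpha}{z\sh}\geq\frac{1-\alpha}{Q-\mu}.
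\]
Since also $Q(G^e)\leq Q$, we obtain $f(G^e)\geq(1-\alpha)/(Q-\mu)\geq f(G)$. Thus $\Xi\geq1-\alpha$ on this event. Taking expectations completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:fixed}}

Let $\tilde L(G)=\min_{|S|\leq r}\ell_{\varepsilon/2}(G-S)$. Then $\tilde L\leq L_{\varepsilon/2}$, and the proof of Theorem \ref{thm:normal} shows that $\tilde L\geq Q-D_r-z_{\varepsilon/2}\sh$. Deleting units weakly raises $p_G$, so $\tilde L(G_k)$ is nondecreasing in $k$.

Let $N$ be an independent Poisson variable with mean $n$. Its median is $n$, so $\PP\{N\geq n\}\geq1/2$. With $\mu=\theta_0n^r/r!$, Theorem \ref{thm:main} gives
\[
\varepsilon/2\geq\PP\{\tilde L(G_N)>\mu\}\geq\PP\{N\geq n\}\,\PP\{\tilde L(G_n)>\mu\}\geq\tfrac12\,\PP\{B_\varepsilon>\theta_0\}.
\]
This is the claim. \qed

\subsection{Proof of Theorem \ref{thm:check}}

\paragraph{Statement 1.} We may assume $0<\theta_0<\infty$. Take $\theta=\theta_0$ and drop it from the notation. Let $\tilde R(H)=R(H)\,\I\{u(H)\geq0\}$, and define $\tilde u$ by \eqref{eq:check} with $\tilde R$ in place of $R$. Since $\tilde R\leq R$, we have $\tilde u\geq u$.

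Induction on the number of units shows that $\tilde u\geq0$. If $\tilde R(H)=1$, then $\tilde u(H)\geq u(H)\geq0$. If $\tilde R(H)=0$, every term in the recursion is nonnegative.

By dissociation and exchangeability,
\[
\E\tilde u(G_{n-rj})=\alpha-\E\tilde R(G_{n-rj})+\E\tilde u(G_{n-r(j+1)}),
\]
with the last term omitted for $j=w$. Summing over $j$ gives
\[
\sum_{j=0}^w\E\tilde R(G_{n-rj})=(w+1)\alpha-\E\tilde u(G_n)\leq(w+1)\alpha.
\]
Thus $\PP\{\tilde R(H)=1\}\leq\alpha$ for $H=G_{n-rJ}$. If $L^{\mathrm{c}}>\theta_0$, then either $B_\varepsilon>\theta_0$ or $\tilde R(H)=1$. Corollary \ref{cor:fixed} completes the argument.

\paragraph{Statement 2: uniform approximations.} Let $\sigma_0^2=4\Var(g(C_1))$ and $\kappa=\sigma_0/\theta_0$. For an array $H'$ with $m$ units, let $\bar X(H')$ be its mean flow, and define
\[
g_i=\frac{\delta_i}{m-1},\qquad v(H')=\frac4m\sum_i(g_i-\bar X)^2.
\]
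Call $H'$ \emph{large} if it is obtained from $G_n$ by deleting at most $2w$ units. Such deletions change $\bar X$, each $g_i$ and $v$ by $O(w/n)$. Hence $\bar X(H')\to\theta_0$ and $v(H')\to\sigma_0^2$ in probability, uniformly over large $H'$.

A bootstrap draw minus $\bar X$ is a ratio. Its denominator is $\sum_{i<j}V_iV_j=\binom m2(1+o_p(1))$, and its numerator is
\[
(m-1)\sum_i(V_i-1)(g_i-\bar X)+\sum_{i<j}(V_i-1)(V_j-1)\left(X_{\{i,j\}}-\bar X\right).
\]
The second sum has conditional variance $O(m^2)$. Lindeberg's theorem applies to the first sum along every sequence of bounded arrays with $v\to\sigma_0^2$. So, uniformly over large $H'$,
\begin{equation}\label{eq:quantile}
q_\alpha(H')=\bar X(H')-z_\alpha\sigma_0/\sqrt n+o_p(n^{-1/2}).
\end{equation}

By \eqref{eq:hajek}, $\bar X(H)-\bar X(G_n)=o_p(n^{-1/2})$. Therefore $q_\alpha(H)=q_\alpha(G_n)+o_p(n^{-1/2})$. Boundedness gives $B_\varepsilon=\bar X(G_n)+O(n^{-1/2})$. It thus suffices to show, for each $K$, that with probability tending to one
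\[
u_\theta(H)>0\quad\text{for all }\theta\text{ with }\sqrt n\,|\bar X(H)-\theta|\leq K.
\]
By passing to subsequences, it is enough to show that $u_\theta(H)>0$ eventually along any deterministic sequence of arrays, values of $J$ and values of $\theta$ with three properties:
\begin{itemize}
\item the uniform approximations above hold;
\item $(w-J)/\sqrt n\to\infty$;
\item $\sqrt n(\bar X(H)-\theta)/\sigma_0$ converges to a finite limit $\xi$.
\end{itemize}

\paragraph{Statement 2: the sign of the check.} Start from $H_0=H$. Obtain $H_{k+1}$ from $H_k$ by deleting a pair $e$ chosen with probability proportional to $X_e$. Writing $\tilde\E$ for expectation over these deletions, iteration of \eqref{eq:check} gives
\begin{equation}\label{eq:chain}
u_\theta(H)=\sum_{k=0}^{w-J}\tilde\E\left[\Lambda_k\left(\alpha-R_\theta(H_k)\right)\right],\qquad\Lambda_k=\prod_{j<k}\frac{\bar X(H_j)}{\theta}.
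\end{equation}

Deleting the pair $\{i,j\}$ from an array with $m$ units changes $\bar X$ by
\[
-\binom{m-2}{2}^{-1}\left\{(m-1)(g_i+g_j-2\bar X)-\left(X_{\{i,j\}}-\bar X\right)\right\}.
\]
Under the deletion law, $g_i+g_j-2\bar X$ has mean $v/(2\bar X)$. Let $\xi_k=\sqrt n(\bar X(H_k)-\theta)/\sigma_0$. Its increments are $O(n^{-1/2})$ and have conditional mean $-(\kappa+o(1))/\sqrt n$, uniformly over $k$ and over paths.

Fix $x>0$ and let $k=\lfloor x\sqrt n/\kappa\rfloor$. By Doob's inequality, $\max_{j\leq k}|\xi_j-\xi+\kappa j/\sqrt n|\to0$ in probability. Hence $\xi_k\to\xi-x$ and $\Lambda_k\to e^{\xi x-x^2/2}$ in probability, and $\Lambda_k$ is bounded for this $x$. By \eqref{eq:quantile}, the $k$th term of \eqref{eq:chain} converges to
\[
e^{\xi x-x^2/2}\left(\alpha-\I\{\xi-x>z_\alpha\}\right)
\]
whenever $x\neq\xi-z_\alpha$.

To dominate the terms, use $\log\Lambda_k\leq\sigma_0\sum_{j<k}\xi_j/(\theta\sqrt n)$ and apply Hoeffding's lemma to the martingale increments of $\xi_j$. For constants $c_1,c_2>0$ and all $k\leq w-J$,
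\[
\tilde\E\Lambda_k\leq\exp\left\{c_1\frac{k}{\sqrt n}-c_2\frac{k(k-1)}{n}+c_1\frac{k^3}{n^2}\right\}.
\]
Since $k\leq w=o(n)$, the last term is $o(k^2/n)$. So we have an integrable Gaussian envelope in $x$, and dominated convergence gives
\begin{align*}
\frac{\kappa}{\sqrt n}\,u_\theta(H)&\to\int_0^\infty e^{\xi x-x^2/2}\left(\alpha-\I\{\xi-x>z_\alpha\}\right)dx\\
&=\frac{\min\{\alpha\Phi(\xi),\,(1-\alpha)(1-\Phi(\xi))\}}{\phi(\xi)}.
\end{align*}
The limit is strictly positive, as required. \qed

\end{document}
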